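# Optimal Networks for Balancing Gaussian Resources with Limited Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many nodes can be brought to a common shortage by optimal resource allocation when the network is arbitrary and only its bandwidth is limited. The capacities are independent Gaussians of unit variance and negative mean, and the costs are quadratic. If each node has total bandwidth at most $w$, the largest balanced fraction of a large network is the value $f(w)$ given by Maxwell's construction. If only the average bandwidth is limited, $f$ is replaced below $w_*\approx1.670$ by its tangent through the origin, and optimal networks give asymptotically equal bandwidth to the nodes they serve. At zero resistance, with no node above the critical bandwidth $\sqrt{\pi/2}$, the largest balanced cluster of any network of $N$ nodes has expected size $O(N^{4/5})$. The fully connected network attains this order.

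## 1. Introduction

Mean-field theories are derived for highly connected systems, but their predictions sometimes constrain systems of every geometry. The Curie–Weiss magnetization bounds that of the Ising ferromagnet [1]. In percolation, the critical cluster size $N^{2/3}$ of the random graph bounds that of every $d$-regular graph at bond probability $1/(d-1)$ [2]. In such cases the solvable model tells us the most that any network can achieve.

Resource allocation on random networks was brought into statistical physics by Wong and Saad [3]. Yeung and Wong [4] added finite bandwidths. For Gaussian capacities and high connectivity, their mean-field analysis predicts a transition when the total bandwidth $w$ of a node reaches $\sqrt{\pi/2}$. Beyond it, a fraction $f=\operatorname{erf}(wf/\sqrt2)$ of the nodes have the same shortage, as in Maxwell's construction. They took this *balanced* fraction as a measure of efficiency. Their simulations showed that hubs help nodes of low connectivity to become balanced [4, 5], and they proposed studying adjustable bandwidth distributions.

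This suggests a design question. Could a well-chosen network balance more nodes with the same bandwidth? Related work does not settle it. Groups with equal final resources appear in models of risk sharing [6], and random regular graphs are asymptotically optimal for a different design problem, where the number of links is limited [7]. Without resistance, the model is a ground-state problem for the random-field Ising model, whose static avalanches are the balanced clusters. Mean-field avalanche exponents have been calculated [8, 9]. The rigorous results for general graphs in [10, 11] concern bounded degrees and fields much stronger than the mean-field critical value.

We have two aims. The first is to solve the design problem over all large networks, for any fixed resistance. With a limit on each node, Maxwell's construction cannot be improved. With a limit on the average, it can be improved exactly when $0<w<w_*\approx1.670$. The best strategy is then to abandon some nodes and give the bandwidth $w_*$ to each of the others. Spending a positive share of the budget on hubs of large bandwidth is always suboptimal.

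The second is to bound the clusters at the transition, for zero resistance. If no node exceeds the critical bandwidth, the probability that a node belongs to a cluster of at least $n$ nodes is $O(n^{-1/4})$ on every network. This tail corresponds to the mean-field avalanche exponent $9/4$ [8]. It gives a counterpart of the percolation bound in [2], with $4/5$ in place of $2/3$.

Section 2 defines the model and states the two theorems. Section 3 derives a recursive inequality that holds in the presence of loops, and Section 4 applies it to the design problem. Section 5 treats the critical clusters. Section 6 shows that the bounds are attained at high connectivity, and Section 7 concludes.

## 2. The model

A network consists of nodes $1,\dots,N$ and bandwidths $W_{ij}=W_{ji}\ge0$, with $W_{ii}=0$. The total bandwidth of node $i$ is $\tilde W_i=\sum_jW_{ij}$. The network is fixed before the capacities $\Lambda_i$ are drawn. These are independent, with Gaussian density $\rho$ of mean $m<0$ and variance 1.

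Currents $y_{ij}=-y_{ji}$ with $|y_{ij}|\le W_{ij}$ leave node $i$ with the shortage $\xi_i=\max(-\Lambda_i-\sum_jy_{ij},0)$. As in [4], they minimize
$$E=\frac R2\sum_{i<j}y_{ij}^2+\frac12\sum_i\xi_i^2,$$
where $R\ge0$ is the resistance. The chemical potentials are $\mu_i=-\xi_i$. Write $[x]_W=\max(-W,\min(W,x))$. For $R>0$, optimality gives
$$\mu_i=\min\Big(\Lambda_i+\sum_jY_{ij}(\mu_j-\mu_i),\,0\Big),\qquad Y_{ij}(x)=[x/R]_{W_{ij}}.\tag{1}$$

For any $R\ge0$, an optimum satisfies $\sum_{i<j}(Ry_{ij}+\mu_i-\mu_j)(y'_{ij}-y_{ij})\ge0$ for all admissible $y'$. Add these conditions for two instances $(\Lambda,R)$ and $(\Lambda',R')$. Since $\min(\cdot,0)$ is nondecreasing and 1-Lipschitz,
$$\|\mu-\mu'\|^2\le(\mu-\mu')\cdot(\Lambda-\Lambda')+(Ry-R'y')\cdot(y'-y).$$
Hence the optimal shortages are unique, and in the Euclidean norm
$$\|\xi(\Lambda,R)-\xi(\Lambda',R)\|\le\|\Lambda-\Lambda'\|,\qquad
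\|\xi(\Lambda,R)-\xi(\Lambda,0)\|^2\le\frac R4\sum_{i<j}W_{ij}^2.\tag{2}$$

Resistance tilts the plateau of Maxwell's construction slightly [4], so balance must be defined with a tolerance. Fix $0<\tau<|m|$, and let $\epsilon=\epsilon_N\to0$ with $N\epsilon^2\to\infty$. The balanced fraction of a network is
$$f_{\rm bal}=\frac1N\,\mathbb E\max_{t\ge\tau}\#\{i:\ t\le\xi_i\le t+\epsilon\}.$$
The cutoff $\tau$ excludes nodes that agree only because they have no shortage.

Let $h(s)=\operatorname{erf}(s/\sqrt2)$ and $w_c=\sqrt{\pi/2}$. The sequence
$$F_0=1,\qquad F_{k+1}=h(wF_k)\tag{3}$$
decreases to the largest root $f(w)$ of $f=h(wf)$. This root vanishes for $w\le w_c$. For $w>w_c$ it is parametrized by $w=s/h(s)$ and $f=h(s)$, both increasing in $s>0$.

The ratio $h/(sh')=\int_0^1e^{s^2(1-u^2)/2}du$ is increasing, so $h=2sh'$ has a unique positive root $s_*\approx1.400$. At this point $f/w$ is maximal. Put
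$$f_*=h(s_*)\approx0.838,\qquad w_*=s_*/f_*\approx1.670,\qquad
\hat f(w)=\begin{cases}f_*w/w_*&w\le w_*,\\ f(w)&w\ge w_*.\end{cases}$$

**Theorem 1.** *Fix $R\ge0$ and $w>0$, and let $N\to\infty$.*

*(a) The supremum of $f_{\rm bal}$ over networks with $\max_i\tilde W_i\le w$ tends to $f(w)$.*

*(b) The supremum of $f_{\rm bal}$ over networks with $N^{-1}\sum_i\tilde W_i\le w$ tends to $\hat f(w)$.*

*(c) Let $w_0=\max(w,w_*)$. If a sequence of networks as in (b) has $f_{\rm bal}\to\hat f(w)$, there are sets of nodes $S_N$ with*
$$\frac{|S_N|}N\to\frac w{w_0},\qquad\frac1N\sum_i\big|\tilde W_i-w_0\mathbf 1\{i\in S_N\}\big|\to0.$$

For $R=0$ no tolerance is needed. Let $n_i=\#\{j:\xi_j=\xi_i>0\}$ be the size of the balanced cluster of $i$, and let $M=\max_in_i$.

**Theorem 2.** *Let $R=0$ and $1\le\lambda\le2$. There is an absolute constant $C$ such that every network with $\max_i\tilde W_i\le\lambda w_c$ satisfies, for all $i$ and $n\ge1$,*
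$$\mathbb P(n_i\ge n)\le C\big(n^{-1/4}+\sqrt{\lambda-1}\big),\qquad
\mathbb EM\le C\big(N^{4/5}+N\sqrt{\lambda-1}\big).$$
*For $\lambda=1$ it also satisfies $\mathbb P(M\ge AN^{4/5})\le CA^{-5/4}$ for $A\ge1$. Conversely, the network with $W_{ij}=w_c/N$ for all $i\ne j$ has $\liminf_N\mathbb P(M\ge AN^{4/5})>0$ for every $A>0$.*

Both proofs use the concavity of $h$ and the elementary bound
$$\int\varphi\rho\le h\Big(\frac12\int\varphi\Big)\qquad\text{for }0\le\varphi\le1.\tag{4}$$
It holds because the left side is largest when $\varphi$ is the indicator of an interval centred at $m$.

## 3. Analysis

We bound the probability that a chemical potential lies in a short window by fixing it and examining its neighbours. On a network with loops, the nodes fixed earlier attract the later ones into the same window. We remove this feedback by comparing two systems whose fixed potentials differ by exactly the length of the window.

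Let $R>0$. A *pinning* $p$ assigns real values to some of the nodes. Let $\mu^p$ take these values there and satisfy (1) at all other nodes. It exists by Brouwer's theorem. For two pinnings of the same nodes and a constant $d\ge0$,
$$p-p'\le d\quad\Longrightarrow\quad\mu^p-\mu^{p'}\le d.\tag{5}$$
Otherwise $\mu^p-\mu^{p'}$ would have a positive maximum at an unpinned node $i$. There $\mu^p_j-\mu^p_i\le\mu^{p'}_j-\mu^{p'}_i$ for all $j$, and (1) would give $\mu_i^p\le\mu_i^{p'}$. In particular $\mu^p$ is unique, and it does not depend on the capacities of the pinned nodes.

For $\ell,\delta>0$ define
$$\eta_i=\frac\ell2\Big(1+\frac{\tilde W_i}\delta\Big),\qquad F_i^{(0)}=1,\qquad F_i^{(k+1)}=h\Big(\eta_i+\sum_jW_{ij}F_j^{(k)}\Big).\tag{6}$$
These numbers are nonincreasing in $k$.

**Lemma 1.** *If $i$ is not pinned by $p$ and $t+\ell<-k\delta$, then*
$$\mathbb P\big(\mu_i^p\ge t,\ \mu_i^{p+\ell}\le t+\ell\big)\le F_i^{(k)}.$$

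*Proof.* The case $k=0$ is trivial. Assume the statement for $k$, and let $t+\ell<-(k+1)\delta$. Extend $p$ to a pinning $q$ by setting $q_i=t$. A solution is unchanged if we also pin $i$ at its current value. On the event in question, (5) therefore gives
$$\mu_j^p-\mu_i^p\le\mu_j^q-t,\qquad\mu_j^{p+\ell}-\mu_i^{p+\ell}\ge\mu_j^{q+\ell}-t-\ell.$$
Substituting into (1), and using $t+\ell<0$, we find
$$t-\sum_jY_{ij}(\mu_j^q-t)\ \le\ \Lambda_i\ \le\ t+\ell-\sum_jY_{ij}(\mu_j^{q+\ell}-t-\ell).$$
This interval does not depend on $\Lambda_i$. Its length is $D=\ell+\sum_{j\ne i}D_j$, where
$$D_j=Y_{ij}(\mu_j^q-t)-Y_{ij}(\mu_j^{q+\ell}-t-\ell).$$
By (5), the first argument exceeds the second by an amount in $[0,\ell]$.

If $j$ is pinned, then $D_j=0$. If $RW_{ij}>\delta$, then $D_j\le\ell/R\le\ell W_{ij}/\delta$. In the remaining case we write
$$D_j=\frac1R\int_{-RW_{ij}}^{RW_{ij}}\mathbf 1\{\mu_j^q\ge t+z,\ \mu_j^{q+\ell}\le t+z+\ell\}\,dz.$$
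Here $t+z+\ell<-k\delta$, so $\mathbb ED_j\le2W_{ij}F_j^{(k)}$. By (4) and concavity, the event has probability at most $h(\mathbb ED/2)\le F_i^{(k+1)}$. ∎

Taking the empty pinning, we obtain
$$\mathbb P(t<\xi_i<t+\ell)\le F_i^{(k)}\qquad\text{for }t>k\delta.\tag{7}$$
The bound does not involve $R$ and the window is open, so (2) extends it to $R=0$.

The window in the definition of $f_{\rm bal}$ is chosen after the capacities are seen. To allow for this, set
$$\ell=4\epsilon,\qquad K=\lceil\epsilon^{-1/2}\rceil,\qquad\delta=\tau/(2K),$$
so that $\eta_i=O(\sqrt\epsilon)(1+\tilde W_i)$. Take a smooth function $0\le\chi\le1$ that equals 1 on $[0,2]$ and is supported in $(-1,3)$. For integers $n\ge\lfloor\tau/\epsilon\rfloor$ let $Z_n=\sum_i\chi(\xi_i/\epsilon-n)$. Then $Nf_{\rm bal}\le\mathbb E\max_nZ_n$, and for large $N$, (7) gives $\mathbb EZ_n\le\sum_iF_i^{(K)}$.

The Gaussian Poincaré inequality $\operatorname{Var}Z\le\mathbb E\|\nabla Z\|^2$ and (2) imply
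$$\sum_n\operatorname{Var}Z_n\le\epsilon^{-2}\,\mathbb E\sum_{i,n}\chi'(\xi_i/\epsilon-n)^2=O(N\epsilon^{-2})=o(N^2).$$
Since $\mathbb E\max_n(Z_n-\mathbb EZ_n)\le(\sum_n\operatorname{Var}Z_n)^{1/2}$, we conclude that, uniformly over networks,
$$f_{\rm bal}\le\frac1N\sum_iF_i^{(k)}+o(1)\qquad\text{for all }k\le K.\tag{8}$$

## 4. The Optimal Use of Bandwidth

We now prove the upper bounds in Theorem 1, together with part (c).

### 4.1. A Limit on Each Node

If all $\tilde W_i\le w$, then $\max_i\eta_i\to0$. Comparing (6) with (3) gives $\max_iF_i^{(k)}\le F_k+o(1)$ for each fixed $k$. Letting $N\to\infty$ and then $k\to\infty$ in (8) yields $\limsup f_{\rm bal}\le f(w)$.

### 4.2. A Limit on the Average

With an average budget, a link may join nodes whose probabilities of being balanced are very different. We divide its cost between its ends according to these probabilities.

Let $f_0=f(w_0)$ and $s_0=w_0f_0\ge s_*$. Since $h(1.3)=0.806\ldots<0.891\ldots=2.6\,h'(1.3)$, we have $s_*>1.3$ and $f_0>0.8$. Thus $\sigma=2f_0^2>4/\pi$, and
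$$a(v)=\sqrt{\sigma-v^2}\,/f_0^2$$
is smooth, positive and decreasing on $[0,1]$. The Cauchy–Schwarz inequality gives
$$\Delta(u,u')=2-a(u)u'-a(u')u\ge0\qquad(0\le u,u'\le1),\tag{9}$$
with equality only when $u^2+u'^2=2f_0^2$.

Let $G(v)=a(v)h^{-1}(v)$ on $[0,1)$, and let $L$ be its tangent line at $f_0$. Direct calculation gives
$$L(f_0)=w_0,\qquad L(0)=\frac{2s_0}{h(s_0)}-\frac1{h'(s_0)}\le0,$$
with $L(0)=0$ when $w_0=w_*$. Hence $L$ is strictly increasing and $L(\hat f(w))=w$.

**Lemma 2.** *$G\ge L$ on $[0,1)$, with equality only at $f_0$ and possibly at $0$.*

*Proof.* Put $v=h(s)$, $\omega=h'/(\sigma-h^2)$ and $\psi=2h\omega/s$. Using $h''=-sh'$, we find
$$G''(v)=\frac{a(v)\,s}{h'(s)^2}\,(1-\psi-\sigma\omega^2),\qquad\frac{d}{ds}\ln\omega=-s(1-\psi).$$
Initially $\psi(0+)=4/(\pi\sigma)<1$. While $\psi<1$, both $\omega$ and $h/s$ decrease, and so does $\psi$. Thus $\psi<1$ throughout, and $1-\psi-\sigma\omega^2$ is strictly increasing.

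It follows that, for some $v_1$, the function $G-L$ is strictly concave up to $v_1$ and strictly convex afterwards. It vanishes with its derivative at $f_0$. If $f_0\le v_1$, concavity would force $(G-L)(0)<0$, which is false. So $f_0>v_1$, and $G-L$ is positive on $[v_1,1)\setminus\{f_0\}$. By concavity it is also positive on $(0,v_1]$. ∎

Let a bar denote the average over nodes, and suppose $\overline{\tilde W}\le w$. Then $\bar\eta\to0$. Choose $k<K$ such that $u_i=F_i^{(k)}$ and $v_i=F_i^{(k+1)}$ satisfy $\overline{u-v}\le1/K$. Put $s_i=\eta_i+\sum_jW_{ij}u_j=h^{-1}(v_i)$. The symmetry of the bandwidths gives the identity
$$\overline{\tilde W}=\overline{a(u)(s-\eta)}+\frac1{2N}\sum_{i,j}W_{ij}\Delta(u_i,u_j).$$
Here $a(u_i)s_i=r_iG(v_i)$ with $r_i=a(u_i)/a(v_i)$. We have $r_i\ge c:=a(1)/a(0)>0$ and $|1-r_i|=O(u_i-v_i)$. Since $L$ is bounded and $G\ge L$,
$$w\ \ge\ L(\bar v)+c\,\overline{(G-L)(v)}+\frac1{2N}\sum_{i,j}W_{ij}\Delta(u_i,u_j)-o(1).\tag{10}$$
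The second and third terms are nonnegative. Therefore $\bar v\le\hat f(w)+o(1)$, and (8) gives the upper bound in (b).

### 4.3. The Role of Hubs

Suppose that $f_{\rm bal}\to\hat f(w)$. Then $\bar v\to\hat f(w)$, and both nonnegative terms in (10) tend to zero.

Note that $G(v)\to\infty$ as $v\to1$. By Lemma 2 and Markov's inequality, we can discard $o(N)$ nodes so that, uniformly on the others, $\eta_i\to0$, $u_i-v_i\to0$, and the distance from $v_i$ to $\{0,f_0\}$ tends to zero. Let $S_N$ consist of the remaining nodes with $v_i>f_0/2$. Then $|S_N|/N\to\hat f(w)/f_0=w/w_0$.

On $S_N$ we have $u_i\to f_0$ and $\sum_jW_{ij}u_j\to s_0$ uniformly. By (9), $\Delta(f_0,u')$ vanishes only at $u'=f_0$. Since the total bandwidth is $O(N)$, the vanishing of the third term in (10) implies
$$\frac1N\sum_{i\in S_N}\sum_jW_{ij}|u_j-f_0|\to0.$$
Hence $N^{-1}\sum_{i\in S_N}|\tilde W_i-w_0|\to0$. The nodes of $S_N$ thus use bandwidth $wN-o(N)$, leaving $o(N)$ for all the others. This proves (c).

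In particular, nodes whose total bandwidth exceeds $w_0$ by a fixed amount hold a vanishing share of the budget. This is compatible with the benefit of hubs reported in [4, 5], which was measured against regular networks of low connectivity.

## 5. Clusters at the Critical Bandwidth

In this section $R=0$ and $\tilde W_i\le w=\lambda w_c$ for all $i$. We use the correspondence between convex flow problems and parametric minimum cuts (see [12]) and a zero-temperature form of Weitz's tree of self-avoiding walks [13]. That tree was applied to random fields in [10]. We derive both constructions in the form needed here.

### 5.1. Cavity Fields

Let $x_i=\Lambda_i+\sum_jy_{ij}$ for admissible currents minimizing $\sum_ix_i^2$. Then $y_{ij}=W_{ij}$ whenever $x_j>x_i$. These currents also satisfy the optimality condition for $E$, so $\xi_i=\max(-x_i,0)$. It suffices to bound the size of $C_i=\{j:x_j=x_i\}$.

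A *system* consists of a set $U$ of nodes and deterministic shifts $b_v$. For $S\subseteq U$ and a level $t$, let
$$H(S)=\sum_{v\in S}(\Lambda_v+b_v-t)-\sum_{u\in S,\ v\in U\setminus S}W_{uv}.$$
The original system has all the nodes and no shifts. The cavity field of $i\in U$ is
$$g_i(t)=\max_{S\ni i}H-\max_{S\not\ni i}H=\Lambda_i-\theta_i(t),\tag{11}$$
where $\theta_i$ does not depend on $\Lambda_i$.

Let $H'$ be the function $H$ for $U\setminus\{i\}$ with the same shifts. For $0\le k\le N$ define
$$H^{(k)}(S)=H'(S)-\sum_{j\le k}W_{ij}\mathbf 1\{j\notin S\}-\sum_{j>k}W_{ij}\mathbf 1\{j\in S\},\tag{12}$$
where $j$ runs over $U\setminus\{i\}$. Then $g_i=\Lambda_i+b_i-t+\max H^{(N)}-\max H^{(0)}$.

The functions $H^{(j-1)}$ and $H^{(j)}$ differ only in the term for the link $ij$. Up to a constant, their common part belongs to the system $\mathcal S_{ij}$ on $U\setminus\{i\}$ with shifts $b_v+W_{iv}\operatorname{sgn}(j-v)$. Let $g_{ij}=M^+-M^-$ be the cavity field of $j$ in this system, where $M^\pm$ are the two maxima in (11). Then
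$$\max H^{(j)}=\max(M^+,M^--W_{ij}),\qquad\max H^{(j-1)}=\max(M^+-W_{ij},M^-).\tag{13}$$
Summing the differences gives the exact recursion
$$g_i=\Lambda_i+b_i-t+\sum_j[g_{ij}]_{W_{ij}}.\tag{14}$$

By iteration, each self-avoiding path $\gamma$ from $i$ has a system $\mathcal S_\gamma$, in which its last node has a cavity field $g_\gamma$. This field contains the capacity of the last node additively. It does not depend on the capacities of the earlier nodes.

Call $\gamma=(v_0,\dots,v_k)$ *open* at $t$ if
$$|g_{v_0\dots v_l}(t)|<W_{v_{l-1}v_l}\qquad\text{for }1\le l\le k.$$
Let $X(t)$ count the open paths from $i$, including the path of length zero. Write $X=X_{<r}+X_{\ge r}$ according to length. These counts do not depend on $\Lambda_i$. Induction in (14) shows that $\theta_i$ is continuous and piecewise linear, with $\theta_i'=X\ge1$ apart from finitely many points.

In the original system $H(S)\le\sum_{v\in S}(x_v-t)$, with equality for $S=\{x>t\}$ and $S=\{x\ge t\}$. Both sets therefore maximize $H$, and taking $t=x_i$ gives $\theta_i(x_i)=\Lambda_i$. Given the other capacities, $x_i$ thus has density $\rho(\theta_i(t))X(t)$.

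The corners of the two maxima in (11) do not depend on $\Lambda_i$, so $x_i$ almost surely avoids them. Their slopes at $x_i$ are $-|\{x\ge x_i\}|$ and $-|\{x>x_i\}|$. Hence $X(x_i)=|C_i|$ almost surely, and
$$\mathbb P(|C_i|\ge n)=\mathbb E\int\rho(\theta_i)\,X\,\mathbf 1\{X\ge n\}\,dt.\tag{15}$$

### 5.2. Long Paths

**Lemma 3.** *In every system, for every starting node $i$, real $z$ and $r\ge0$,*
$$\mathbb E\int\rho(\theta_i+z)X_{\ge r}\,dt\le F_r,\qquad\mathbb E\int X_{\ge r+1}\,dt\le2wF_r.$$

*Proof.* For $r=0$ the first integral is 1. Assume the first bound for some $r$, in all systems. Write $g_{ij}=\Lambda_j-\theta_{ij}$, and let $X^{ij}$ count open paths from $j$ in $\mathcal S_{ij}$. Then
$$X_{\ge r+1}=\sum_j\mathbf 1\{|\Lambda_j-\theta_{ij}|<W_{ij}\}X^{ij}_{\ge r}.$$
Averaging over $\Lambda_j$ replaces the $j$th indicator by $\int_{-W_{ij}}^{W_{ij}}\rho(\theta_{ij}+z)\,dz$. This gives the second bound for $r$.

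Now change variables from $t$ to $\theta_i(t)+z$, and apply (4) with $\varphi=X_{\ge r+1}/X$. The first expectation for $r+1$ is at most $\mathbb Eh(\frac12\int X_{\ge r+1}dt)\le h(wF_r)=F_{r+1}$. ∎

For $\lambda=1$ we have $F_{r+1}=\int_0^{F_r}e^{-\pi u^2/4}du\le F_r(1-F_r^2/6)$, so $F_{r+1}^{-2}\ge F_r^{-2}+1/3$. Since $h(\kappa s)\le\kappa h(s)$ for $\kappa\ge1$, it follows for general $\lambda$ that
$$F_r\le\lambda^r(1+r/3)^{-1/2}.\tag{16}$$

### 5.3. Pairs of Paths

We must also exclude large clusters made of short paths. Different branches depend on the same capacities, so their probabilities cannot simply be multiplied. The next lemma takes the place of the tree-graph inequality of percolation [14]. Let $\Pi(\gamma)$ be the product of $W_{uv}/w_c$ over the links of $\gamma$.

**Lemma 4.** *Fix $k\ge1$ and a path $\gamma\beta$, where the continuation $\beta$ may be empty. Let $J(t)$ count the continuations $\alpha$ of $\gamma$ that have at least $k$ nodes, do not begin with the first node of $\beta$, and are such that $\gamma\alpha$ and $\gamma\beta$ are both open. Then*
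$$\mathbb E\int J\,dt\le4wF_{k-1}\Pi(\gamma\beta).$$

*Proof.* Fix $t$. All maximizers below are almost surely unique. For any path $\nu$, let $S_\nu^+$ and $S_\nu^-$ maximize $H$ in $\mathcal S_\nu$ among the sets that contain, respectively omit, the last node of $\nu$.

Apply (12) at that node, and let $T_l$ maximize $H^{(l)}$. Then $T_0=S_\nu^-$ and $T_N\subseteq S_\nu^+$. Each $H^{(l)}$ is supermodular, and $H^{(l)}-H^{(l-1)}$ is nondecreasing in $S$. Therefore
$$H^{(l)}(T_l\cup T_{l-1})-H^{(l)}(T_l)\ge H^{(l-1)}(T_{l-1})-H^{(l-1)}(T_l\cap T_{l-1})\ge0,$$
which shows that $T_{l-1}\subseteq T_l$. If $\nu j$ is open, (13) gives $T_{j-1}=S^-_{\nu j}$ and $T_j=S^+_{\nu j}$. For open paths we thus have
$$S_\nu^-\subseteq S_{\nu j}^-\subseteq S_{\nu j}^+\subseteq S_\nu^+,\qquad S_{\nu j}^+\subseteq S_{\nu j'}^-\quad(j<j').$$

Suppose that $\gamma\alpha$ and $\gamma\beta$ are open, and that $\beta$ begins with a smaller label than $\alpha$. For all nonempty initial segments $\alpha'$ and $\beta'$,
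$$S^-_{\gamma\beta'}\subseteq S^+_{\gamma\beta'}\subseteq S^-_{\gamma\alpha'}\subseteq S^+_{\gamma\alpha'}.$$
So every node of $\beta$ lies in both sets $S^\pm_{\gamma\alpha'}$, and no node of $\alpha$ lies in either set $S^\pm_{\gamma\beta'}$. In particular, $\alpha$ and $\beta$ are disjoint.

For a set $A$ of nodes, form $\mathcal S_\gamma^{A,\pm}$ from $\mathcal S_\gamma$ by deleting $A$ and adding $\pm\sum_{u\in A}W_{uj}$ to each remaining shift $b_j$. Up to a term independent of $S$, this restricts $H$ to sets containing $A$ (sign $+$) or avoiding $A$ (sign $-$). The operation commutes with extending a path outside $A$. By the preceding paragraph, requiring $\beta$ to be included changes no field along $\alpha$, and requiring $\alpha$ to be excluded changes no field along $\beta$. Writing $v$ for the last node of $\gamma$, we obtain three events:

1. $\gamma$ is open;
2. $v\beta$ is open in $\mathcal S_\gamma^{\alpha,-}$;
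3. $v\alpha$ is open in $\mathcal S_\gamma^{\beta,+}$.

If $\alpha$ begins with the smaller label, the signs are exchanged. If $\beta$ is empty, the three events hold by definition.

Integrate over the capacities along $\gamma\beta$ in order, beginning with the second node. Each is confined by its own condition in event 1 or 2 to an interval of length $2W$, where $W$ is the bandwidth of the preceding link. It appears neither in a later condition nor in event 3. Since $\rho\le1/(2w_c)$, the three events together have probability at most $\Pi(\gamma\beta)$ times that of event 3.

Finally, sum over $\alpha$ and integrate over $t$. Lemma 3, applied to each of the two systems $\mathcal S_\gamma^{\beta,\pm}$, gives the result. ∎

### 5.4. The Cluster Size Distribution

Two distinct paths from $i$ can be written as $\gamma\alpha$ and $\gamma\beta$, where $\gamma$ is their longest common initial segment and $|\alpha|\ge\max(|\beta|,1)$. The weights $\Pi$ of all paths of length $k$ sum to at most $\lambda^k$. Using $\int\rho(\theta_i)X\,dt=1$ for identical pairs and Lemma 4 for the others,
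$$\mathbb E\int\rho(\theta_i)X_{<r}^2\,dt\le1+4\lambda\sum_{k<r}\lambda^k\sum_{l=0}^kF_{\max(l-1,0)}.\tag{17}$$

Take $r=\lceil\min(\sqrt n,(\lambda-1)^{-1})\rceil$, so that $\lambda^r\le e^2$ and $r\le2\sqrt n$. By (16), the right side of (17) is $O(r^{3/2})$. One of $X_{\ge r}$ and $X_{<r}$ is at least $X/2$, so
$$X\mathbf 1\{X\ge n\}\le2X_{\ge r}+\frac4nX_{<r}^2.$$
Substituting into (15) and using Lemma 3,
$$\mathbb P(|C_i|\ge n)\le2F_r+O(r^{3/2}/n)=O(r^{-1/2})=O\big(n^{-1/4}+\sqrt{\lambda-1}\big).$$

This is the first bound of Theorem 2. The other upper bounds follow from
$$\mathbb EM\le n+\sum_i\mathbb P(n_i\ge n),\qquad\mathbb P(M\ge n)\le\frac1n\sum_i\mathbb P(n_i\ge n),$$
with $n=N^{4/5}$ and $n=AN^{4/5}$ respectively.

## 6. The High Connectivity Limit

It remains to attain the bounds. Let $W_{ij}=w/N$ for all $i\ne j$, take $R=0$ at first, and relabel the nodes so that $\Lambda_1<\dots<\Lambda_N$.

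Suppose $x_k>x_l$. Any other node $j$ has $x_j<x_k$ or $x_j>x_l$, and in either case $y_{kj}\le y_{lj}$. Also $y_{kl}<y_{lk}$, so $\Lambda_k>\Lambda_l$. Thus $x_k$ is nondecreasing in $k$. Call $k$ a *break* if $k=0$ or $x_k<x_{k+1}$.

If every link were saturated from the higher capacity to the lower, node $k$ would hold
$$\zeta_k=\Lambda_k-w(2k-1-N)/N.$$
The bandwidth constraints give $\sum_{l>k}x_l\ge\sum_{l>k}\zeta_l$, with equality at breaks. Let $\bar\zeta(j,k)$ be the mean of $\zeta_{j+1},\dots,\zeta_k$. Subtracting these relations, we find for a break $k$ and $j<k<l$ that
$$\bar\zeta(j,k)\le x_k<x_{k+1}\le\bar\zeta(k,l).\tag{18}$$
The last inequality also holds for $k=0$.

Let $Q$ be the quantile function of the standard Gaussian, so that $h(Q(u))=2u-1$. By the law of large numbers, uniformly in $u\in[0,1]$ and in probability,
$$\frac1N\sum_{k\le uN}(\zeta_k-m)\to\Phi(u)=\int_0^u\big[Q-wh(Q)\big].$$

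### 6.1. Maxwell's Construction

Let $w>w_c$ and $u_\pm=(1\pm f(w))/2$. The integrand is odd about $1/2$, negative on $(0,u_-)$ and positive on $(u_-,1/2)$. Hence $\Phi$ attains its minimum exactly at $u_-$ and $u_+$. This is the equal-area rule of [4].

Take $j=\lfloor u_-N\rfloor$ and $l=\lfloor u_+N\rfloor$ in (18). With probability tending to one, there is no break with $k/N$ in a given compact subinterval of $(u_-,u_+)$. So at least $(f(w)-o(1))N$ nodes have the same value of $x$. Applying the last inequality of (18) at the break preceding them shows that this value is at most $m+o(1)$. Their common shortage is therefore at least $|m|-o(1)$.

For $R>0$, (2) shows that at most $Rw^2/(2\epsilon^2)=o(N)$ shortages move by more than $\epsilon/2$. Thus $\liminf f_{\rm bal}\ge f(w)$. For $w\le w_c$ this lower bound is trivial. This completes Theorem 1(a), and (b) for $w\ge w_*$.

For $w<w_*$, apply the construction with bandwidth $w_*$ to $\lfloor Nw/w_*\rfloor$ nodes and leave the rest isolated. The average bandwidth is at most $w$, and $\liminf f_{\rm bal}\ge f_*w/w_*$. Theorem 1 is proved. ∎

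### 6.2. The Critical Cluster

Let $w=w_c$ and $k_0=\lfloor N/2\rfloor$. Represent $\Lambda_k=m+Q(U_k)$ with $U_k=\Gamma_k/\Gamma_{N+1}$, where the $\Gamma_k$ are the partial sums of independent exponentials of mean 1. Uniformly for $|l|=O(N^{4/5})$,
$$U_{k_0+l}-U_{k_0}=\frac{\Gamma_{k_0+l}-\Gamma_{k_0}}N+O_P(N^{-7/10}),\qquad U_{k_0+l}=\frac12+\frac lN+O_P(N^{-1/2}).$$
Also $Q(\frac12+u)=2w_cu+c_3u^3+O(u^5)$ for a constant $c_3$. The linear drift in $\zeta$ cancels, and Donsker's theorem gives
$$N^{3/5}\big(\zeta_{k_0+\lfloor sN^{4/5}\rfloor}-\zeta_{k_0}\big)\ \Longrightarrow\ 2w_cB(s)+c_3s^3$$
in the uniform topology on compact intervals. Here $B$ is a two-sided Brownian motion.

With positive probability the limit stays strictly within $A/4$ of $-s$ on $[-3A,3A]$. Put $n=\lceil AN^{4/5}\rceil$. With probability bounded away from zero for large $N$, we then have $\zeta_l>\zeta_{l+n}$ for all $k_0-2n\le l\le k_0+n$. On this event $\bar\zeta(k-n,k)>\bar\zeta(k,k+n)$ whenever $|k-k_0|\le n$. By (18) none of these $k$ is a break, so at least $2n$ nodes share one value of $x$.

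To see that this value is negative, apply (18) at the preceding break with $l=\lfloor(\frac12+d)N\rfloor$. Since $\Phi$ is now minimal at $1/2$, the value is at most
$$m+\frac{\Phi(\frac12+d)-\Phi(\frac12)}d+o_P(1).$$
For small fixed $d>0$ this is negative with probability tending to one, because $\Phi'(\frac12)=0$. These nodes therefore share a positive shortage, and Theorem 2 is proved. ∎

## 7. Conclusion

For Gaussian capacities and quadratic costs, the balanced fraction found by Yeung and Wong at high connectivity is the largest that any large network can reach under the same limit on each node. If bandwidth may be moved between nodes, the transition at $w_c$ disappears from the optimal curve. A budget $w<w_*$ balances a fraction of about $0.502\,w$, and it can do so only by dividing the nodes into a uniformly served group and an essentially unserved one.

At zero resistance, the same recursion controls the critical clusters. Its decay as $r^{-1/2}$, combined with the bound on pairs of paths, limits them to order $N^{4/5}$ on every network in which no node exceeds the critical bandwidth.

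These results concern the number of balanced nodes, which is a different objective from the total cost $E$. The networks used to attain the bounds have growing connectivity. We have not determined the best balanced fraction when the number of links per node is also bounded.

## References

[1] C. J. Thompson, *Upper bounds for Ising model correlation functions*, 1971 Commun. Math. Phys. **24** 61

[2] A. Nachmias and Y. Peres, *Critical percolation on random regular graphs*, 2010 Random Struct. Algorithms **36** 111, Proposition 1

[3] K. Y. M. Wong and D. Saad, *Inference and optimization of real edges on sparse graphs: A statistical physics perspective*, 2007 Phys. Rev. E **76** 011115

[4] C. H. Yeung and K. Y. M. Wong, *Optimal resource allocation in random networks with transportation bandwidths*, 2009 J. Stat. Mech. P03029, arXiv:0808.3364

[5] C. H. Yeung and K. Y. M. Wong, *Self-organization of balanced nodes in random networks with transportation bandwidths*, 2009 arXiv:0907.4366

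[6] A. Ambrus, M. Mobius and A. Szeidl, *Consumption risk-sharing in social networks*, 2014 Am. Econ. Rev. **104** 149

[7] W. Li, X. Niu, Y. Wei and J. Xu, *Optimality of random regular graphs in sparse network designs*, 2026 arXiv:2606.14995

[8] K. Dahmen and J. P. Sethna, *Hysteresis, avalanches, and disorder-induced critical scaling: A renormalization-group approach*, 1996 Phys. Rev. B **53** 14872

[9] Y. Liu and K. A. Dahmen, *Random field Ising model in and out of equilibrium*, 2006 arXiv:cond-mat/0609609

[10] T. Helmuth, H. Lee, W. Perkins, M. Ravichandran and Q. Wu, *Approximation algorithms for the random-field Ising model*, 2021 arXiv:2108.11889

[11] Y. Han, *Glauber dynamics for random field Ising models on bounded degree graphs and MLSI*, 2026 arXiv:2605.02002

[12] A. Chambolle and J. Darbon, *On total variation minimization and surface evolution using parametric maximum flows*, 2009 Int. J. Comput. Vis. **84** 288

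[13] D. Weitz, *Counting independent sets up to the tree threshold*, 2006 Proc. 38th ACM Symposium on Theory of Computing, 140

[14] M. Aizenman and C. M. Newman, *Tree graph inequalities and critical behavior in percolation models*, 1984 J. Stat. Phys. **36** 107
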